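# A Sharp Logarithmic Lower Bound for Nearly Sticky Couplings and its Application to Approximate Reflection Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate reflection coupling (ARC) is a functional of Brownian noise, and Suzuki proved that it has weak limits. We study how close to the diagonal any such functional can stay. Consider two Langevin diffusions whose drifts are Lipschitz and differ almost everywhere, coupled within a Brownian filtration. Keeping them within distance $\varepsilon$ for a fixed positive expected fraction of $[0,1]$ costs Malliavin energy at least of order $\log(1/\varepsilon)$. If the drifts differ by a constant vector of length $\delta$ and the fraction is $1-q\ge1/2$, the cost is at least of order $\delta^2q^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$. For Ornstein–Uhlenbeck processes and $q\ge C\delta$, we construct a coupling attaining this order. Our method also shows that, in a Brownian filtration, the drift of an Itô process vanishes almost everywhere on its zero set. Consequently, in such a filtration, an ARC with equal initial values and locally square integrable drifts has no subsequence converging in probability, unless the first process already solves the equation of the second.

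**Keywords:** Reflection Coupling; Sticky Coupling; Brownian Filtration; Malliavin Energy

## 1. Introduction

A coupling of two diffusions is useful when it keeps them close. For potentials $F,G$ on $\mathbb R^d$ and $\sigma>0$, consider the Langevin dynamics
$$dX_t=-\nabla F(X_t)\,dt+\sigma\,dW_t,\qquad dY_t=-\nabla G(Y_t)\,dt+\sigma\,d\tilde W_t.\tag{1.1}$$
If $F=G$, the reflection coupling of Lindvall and Rogers [9] merges the processes when they meet. If the drifts differ, the processes separate again. For this case Suzuki [12] introduced the ARC
$$dY^{\varepsilon}_t=-\nabla G(Y^\varepsilon_t)\,dt+\sigma\big(I_d-2h_\varepsilon(|X_t-Y^\varepsilon_t|)\,e^\varepsilon_t(e^\varepsilon_t)^\top\big)dW_t.\tag{1.2}$$
Here $e^\varepsilon_t$ is the direction of $X_t-Y^\varepsilon_t$, and $h_\varepsilon$ is a $[0,1]$-valued $C^1$ function equal to $0$ on $[0,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. His Theorem 2.2 shows that a subsequence converges weakly to a coupling.

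Eberle and Zimmer [6] also obtained their sticky coupling as a weak limit. Suppose that the initial points agree, that $-\nabla F$ is contractive at large distances, and that $\|\nabla F-\nabla G\|_\infty\le\delta\le1$. Then their coupling satisfies
$$\sup_{t\ge0}P(X_t\ne Y_t)\le C\delta.\tag{1.3}$$

Each $Y^\varepsilon$ is a strong solution, but the convergence is only weak. This raises three questions. Can the convergence be improved? Can a different construction from Brownian noise achieve (1.3)? If not, what does it cost to come within $\varepsilon$ of doing so?

Earlier negative results concern particular equations. Sticky Brownian motion is not a strong solution of its equation [4], and the same is true for several variants [3, 7, 8]. The closest result is Warren's theorem [14] that sticky Brownian motion has a non-cosy, hence non-Brownian, filtration. These results do not cover arbitrary couplings, whose difference can have a degenerate and path-dependent volatility. They also give no quantitative bound.

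Our first main result answers the third question by a logarithmic lower bound, with a matching construction for quadratic potentials. The second shows that (1.3) fails at almost every time for every coupling in a Brownian filtration, when the drifts differ almost everywhere. The third shows that weak convergence in Suzuki's theorem cannot be replaced by convergence in probability. We do not address his rates for stochastic gradient Langevin dynamics.

The lower bounds use Tsirelson's method [13] of comparing a process with a copy driven by a slightly perturbed noise. His key observation is that two such copies cannot leave the corner of a quadrant together; see also [2, 5, 14]. The power of the product in Lemma 3.1 expresses this observation, and we claim no novelty for it. Our additions are the quantitative inequality of Proposition 3.2, its consequences, and two constructions showing sharpness.

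Section 2 states the results, and Sections 3, 4 and 5 prove them in order. The Appendix contains two lemmas on Gaussian functionals.

## 2. Main Result

A *Brownian basis* is a complete probability space carrying a random element $\xi$ and an independent Brownian motion $B$ of any finite dimension. Its filtration $\{\mathcal F_t\}$ is the augmented one generated by $\xi$ and $(B_s)_{s\le t}$. The element $\xi$ is arbitrary and may contain data, mini-batches and random seeds.

An *Itô process* with drift $b$ is a process
$$Z_t=Z_0+\int_0^tb_s\,ds+\int_0^t\langle\theta_s,dB_s\rangle,$$
where $Z_0$ is $\mathcal F_0$-measurable, $b$ and $\theta$ are progressive, and $|b|+|\theta|^2$ is a.s. locally integrable.

A *strong coupling* is a solution of (1.1) with $X_0=Y_0=0$, where $W$ and $\tilde W$ are $\{\mathcal F_t\}$-Brownian motions on some Brownian basis. By martingale representation, the coordinates of $X$ and $Y$ are Itô processes.

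For a square integrable, $\mathcal F_\infty$-measurable random vector $U$, let $U=\sum_kU_k$ be its Wiener chaos expansion in $B$, with $\xi$ frozen. Its *Malliavin energy* is
$$\mathcal E(U)=\sum_{k\ge1}k\,E|U_k|^2\in[0,\infty].$$
When finite, this equals $E\|DU\|^2$, where $D$ is the Malliavin derivative [10]. It measures the sensitivity of $U$ to the noise. Taking the infimum over all strong couplings on all Brownian bases, we define
$$\mathcal E^*(\varepsilon,q)=\inf\left\{\int_0^1\{\mathcal E(X_t)+\mathcal E(Y_t)\}\,dt\ :\ \int_0^1P(|X_t-Y_t|>\varepsilon)\,dt\le q\right\}.$$

**Assumption 2.1.** The gradients of $F,G\in C^1(\mathbb R^d;\mathbb R)$ are $M$-Lipschitz, and $\nabla F\neq\nabla G$ Lebesgue almost everywhere.

By the *quadratic example* we mean
$$F(x)=\tfrac12|x|^2,\qquad G(x)=F(x)+\delta x_1,\qquad\sigma=1,\qquad \delta>0.$$
It arises in the stability analysis of [12] from the loss $|w-z|^2/2$. Replacing one of $n$ bounded data points gives $\delta=O(1/n)$.

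**Theorem 2.2.** *There are absolute constants $c,C,C_0>0$ such that the following hold under Assumption 2.1.*

1. *For every $0<q<1$,*
$$\liminf_{\varepsilon\to0}\frac{\mathcal E^*(\varepsilon,q)}{\log(1/\varepsilon)}>0.$$
2. *If $G(x)=F(x)+\delta x_1$ with $\delta>0$, and $0<q\le1/2$, then*
$$\liminf_{\varepsilon\to0}\frac{\mathcal E^*(\varepsilon,q)}{\log(1/\varepsilon)}\ge\frac{c}{(1+M)^2}\,\frac{\delta^2}{q}.$$
3. *In the quadratic example, if $C_0\delta\le q<1$, then*
$$\limsup_{\varepsilon\to0}\frac{\mathcal E^*(\varepsilon,q)}{\log(1/\varepsilon)}\le C\,\frac{\delta^2}{q}.$$

Thus (2) has the correct order in $\varepsilon$, $\delta$ and $q$ simultaneously. We prove the upper bound only for the quadratic example.

The restriction on $q$ in (3) is necessary up to a constant. Every coupling satisfies $P(|X_t-Y_t|>\varepsilon)\ge P(X^1_t>0)-P(Y^1_t>-\varepsilon)$. In the quadratic example the right side is of order $\delta$ when $t\in[1/2,1]$, $\delta\le1$ and $\varepsilon\le\delta/4$.

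Our second main result concerns exact meeting and requires no finite energy.

**Theorem 2.3.** *Let $\mathcal T\subset[0,\infty)$.*

1. *If $Z$ is a real Itô process with drift $b$ on a Brownian basis, then $b=0$ holds $dt\otimes P$-almost everywhere on $\{Z=0\}$.*
2. *Under Assumption 2.1, every strong coupling has $P(X_t=Y_t)=0$ for almost every $t$. If the closure of $\mathcal T$ has positive Lebesgue measure, then $\sup_{t\in\mathcal T}P(X_t\ne Y_t)=1$.*
3. *In the quadratic example, if the closure of $\mathcal T$ is Lebesgue null, then some strong coupling driven by $W$ alone has $\sup_{t\in\mathcal T}P(X_t\ne Y_t)\le\sqrt\pi\,\delta/2$.*

Parts (2) and (3) identify exactly the sets of times on which (1.3) can be achieved strongly in the quadratic example with small $\delta$.

Part (1) is false in general filtrations, as sticky Brownian motion shows. It excludes every process with a nonzero drift on its zero set from every Brownian basis, whatever its volatility. A finite-dimensional analogue is the theorem of Ambrosio, Ponce and Rodiac [1] that the absolutely continuous part of a measure $\Delta u$ vanishes almost everywhere on each level set of $u$.

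For the third main result we allow path-dependent drifts, as in [12].

**Assumption 2.4.** On a Brownian basis, $W$ is a $d$-dimensional $\{\mathcal F_t\}$-Brownian motion, $X_0$ and $Y_0$ are $\mathcal F_0$-measurable, and
$$X_t=X_0+\int_0^tv_s\,ds+\sigma W_t,$$
where $v$ is progressive and a.s. locally square integrable. The progressive functional $g(t,\cdot)$ is Lipschitz and of linear growth for the supremum norm on $[0,t]$, locally uniformly in $t$. The process $Y^\varepsilon$ starts at $Y_0$ and solves (1.2) with drift $g(t,Y^\varepsilon)$.

**Theorem 2.5.** *Under Assumption 2.4, suppose that $Y^{\varepsilon_k}\to Y$ locally uniformly in probability for some $\varepsilon_k\to0$. Let $T$ be the first meeting time of $X$ and $Y$. Then, almost surely, $Y_t=X_t$ for all $t\ge T$, and $v_t=g(t,Y)$ for almost all $t\ge T$.*

*In particular, if $X_0=Y_0$, such a subsequence exists if and only if $v=g(\cdot,X)$ almost everywhere. In that case $Y^\varepsilon=X$ for all $\varepsilon$.*

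This covers the three applications in [12], with the data fixed and equal initial values. Since $X_t$ has full support for $t>0$, convergence in probability would have the following consequences.

- For two potentials, it forces $\nabla F=\nabla G$.
- For the Euler scheme, it forces $\nabla F$ to be constant, which dissipativity excludes.
- For mini-batches, it forces each mini-batch gradient along the trajectory to equal the full gradient.

## 3. Proof of First Main Result

Let $\hat B$ be a Brownian motion independent of $(\xi,B)$, and put $B'=\rho B+\sqrt{1-\rho^2}\,\hat B$. For a functional $U$ of $(\xi,B)$, we write $U'$ for the same functional of $(\xi,B')$. We first bound the drift accumulated while $Z$ and $Z'$ are both near zero. This gives (1) and (2). We then construct the coupling for (3).

### 3.1. Auxiliary lemmas

Fix $\gamma\in(0,1)$ and $r>0$, and set
$$\rho=\frac{1-\gamma}{1+\gamma},\qquad R=4r\,8^{1/\gamma}.\tag{3.1}$$
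Let $\mathcal A$ be the set of nonnegative definite $2\times2$ matrices $a$ with $|a_{12}|\le\rho\sqrt{a_{11}a_{22}}$.

**Lemma 3.1.** *There are smooth functions $k,\psi$ on $\mathbb R^2$ with the following properties.*

*(a) $k$ is a convex, $\frac12$-Lipschitz function of $x-y$, and $0\le k\le(|x-y|+r)/2$.*

*(b) $0\le\psi\le R$ and $|\psi_x|,|\psi_y|\le1$. The function $J=\psi_x+\psi_y$ satisfies $-\gamma\le J\le1$ everywhere and $J\ge1/2$ on $[-r,r]^2$.*

*(c) $\operatorname{tr}(a\nabla^2(k+\psi))\ge0$ for all $a\in\mathcal A$.*

*Proof.* Put $p=(1+\gamma)/2=1/(1+\rho)$. On the open positive quadrant $Q$, define
$$\Theta=R^{-\gamma}(xy)^p,\qquad\psi_0=\big(\min(x,y)-\Theta-r/2\big)^+.$$
Extend $\psi_0$ by zero, and let $k_0=|x-y|/2$. The function $\psi_0$ vanishes on $\{\min(x,y)<r/2\}$ and is locally Lipschitz.

Where $\psi_0>0$, we have $R^{-\gamma}\min(x,y)^{1+\gamma}\le\Theta<\min(x,y)$. Hence $\psi_0\le R$. Almost everywhere on this set, both partial derivatives lie in $[-1,1]$, and
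$$(\partial_x+\partial_y)\psi_0=1-p\,\Theta\,(x^{-1}+y^{-1})\in[-\gamma,1].$$
On $[r,4r]^2$ we have $\Theta=\sqrt{xy}\,(\sqrt{xy}/R)^\gamma\le\min(x,y)/4$. So there $\psi_0>0$, and the last derivative is at least $1/2$.

For $a\in\mathcal A$, the inequality of arithmetic and geometric means gives
$$\operatorname{tr}(a\nabla^2\Theta)=p\Theta\left\{(p-1)\Big(\frac{a_{11}}{x^2}+\frac{a_{22}}{y^2}\Big)+\frac{2p\,a_{12}}{xy}\right\}\le\frac{2p\Theta\sqrt{a_{11}a_{22}}}{xy}\,(p-1+p\rho)=0.$$
On $Q$,
$$k_0+\psi_0=\max\Big\{k_0,\ \frac{x+y}2-\Theta-\frac r2\Big\}.$$
For positive definite $a\in\mathcal A$, both entries are subharmonic for the operator $\operatorname{tr}(a\nabla^2)$, so their maximum is too. On $\{\min(x,y)<r/2\}$, the sum equals the convex function $k_0$. These two open sets cover $\mathbb R^2$, so $\operatorname{tr}(a\nabla^2(k_0+\psi_0))\ge0$ in the sense of distributions. Singular $a$ follow by approximating with $a+tI$.

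Finally, average $k_0(x+s,y+t)$ and $\psi_0(x+s,y+t)$ against a smooth probability density in $(s,t)$ supported in $[2r,3r]^2$. The resulting functions $k$ and $\psi$ satisfy (a)–(c). ∎

**Proposition 3.2.** *Let $Z$ be a real Itô process with $E[|Z_0|+\int_0^T(|b|+|\theta|^2)dt]<\infty$. Let $\hat b$ be an integrable adapted step process on a deterministic partition of $[0,T]$ into at most $n$ intervals. With the parameters (3.1),*
$$\frac12E\int_0^T\mathbf 1_{\{|Z_t|\vee|Z'_t|\le r\}}|b_t|\,dt\le E|Z_T-Z'_T|+E\int_0^T\big(3|b-b'|+4|b-\hat b|+\gamma|b|\big)dt+3nR.\tag{3.2}$$

*Proof.* Work in the filtration generated by $\xi,B,\hat B$, and put $S=(Z,Z')$. The covariation rate $a_t$ of $S$ has diagonal entries $|\theta_t|^2,|\theta'_t|^2$ and off-diagonal entry $\rho\langle\theta_t,\theta'_t\rangle$. Hence $a_t\in\mathcal A$.

The process $A_t=\frac12\int_0^t\operatorname{tr}(a_s\nabla^2k(S_s))\,ds$ is nondecreasing. Itô's formula for $k(S)$ and (a) give
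$$EA_T\le\frac12E|Z_T-Z'_T|+\frac r2+\frac12E\int_0^T|b-b'|\,dt.$$
By (b), $\psi_xb+\psi_yb'\ge Jb-|b-b'|$. Itô's formula for $\psi(S)$ and (c) therefore give a martingale $N$ such that
$$J(S_t)\,b_t\,dt\le d\psi(S_t)+dA_t+|b_t-b'_t|\,dt-dN_t.$$

Multiply by the adapted step process $H=\mathbf 1_{\{\hat b>0\}}$. Since $0\le\psi\le R$, we have $\int_0^TH\,d\psi(S)\le nR$. Thus
$$E\int_0^THJ(S)b\,dt\le nR+\frac r2+\frac12E|Z_T-Z'_T|+\frac32E\int_0^T|b-b'|\,dt.$$
On the other hand, $|J|\le1$ and (b) imply
$$HJ(S)b\ge J(S)b^+-2|b-\hat b|\ge\tfrac12\mathbf 1_{\{|Z|\vee|Z'|\le r\}}b^+-\gamma b^+-2|b-\hat b|.$$
Combine these two estimates and add the corresponding result for $-Z$. This proves (3.2). ∎

### 3.2. Proof of Theorem 2.2 (1) and (2)

Take a strong coupling admissible in the definition of $\mathcal E^*(\varepsilon,q)$, and denote its integrated energy by $\mathcal E$. Put $\Delta=X-Y$, whose drift is $b=\nabla G(Y)-\nabla F(X)$. Below, every $o(1)$ refers to $\varepsilon\to0$ and is uniform over couplings.

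**Step 1. Choice of parameters.** Set
$$r=\varepsilon,\qquad\gamma=\frac{\log8}{\log(1/(4\sqrt\varepsilon))},\qquad n=\lceil\varepsilon^{-1/4}\rceil,\qquad\hat b_t=b_{\lfloor nt\rfloor/n}.$$
Then $R=\sqrt\varepsilon$, and $1-\rho\le2\gamma\le9/\log(1/\varepsilon)$ for small $\varepsilon$.

The marginal laws of $X$ and $Y$ alone give $E\int_0^1|b|\,dt=O(1)$ and $E\int_0^1|b-\hat b|\,dt=O(n^{-1/2})$. Apply (3.2) to a coordinate $\Delta^i$ and integrate over $T\in[0,1]$:
$$\frac12\int_0^1(1-t)\,E\big[\mathbf 1_{\{|\Delta_t|\vee|\Delta'_t|\le\varepsilon\}}|b^i_t|\big]dt\le E\int_0^1\Lambda_t\,dt+o(1).\tag{3.3}$$
Here $\Lambda=|\Delta-\Delta'|+3|b-b'|$. We have $\Lambda\le(1+3M)(|X-X'|+|Y-Y'|)$, so Lemma A.1 yields
$$E\int_0^1\Lambda_t^2\,dt\le4(1+3M)^2(1-\rho)\,\mathcal E\le\frac{36(1+3M)^2\,\mathcal E}{\log(1/\varepsilon)}.\tag{3.4}$$

**Step 2. Evaluation of the left side of (3.3).** Let $A_t=\{|\Delta_t|\le\varepsilon,\ |b_t^i|\ge\kappa\}$, and suppose that $\int_0^1P(A_t)\,dt\ge m$. Lemma A.1 gives $P(A_t\cap A'_t)\ge P(A_t)^2$. Also, $\int_0^{1-m/2}P(A_t)\,dt\ge m/2$. Restricting the integral in (3.3) to this interval and using the Cauchy–Schwarz inequality, we obtain
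$$\frac{\kappa m^3}{16}\le E\int_0^1\Lambda_t\,dt+o(1).\tag{3.5}$$

**Step 3. Proof of (1).** Since $X_t$ has a density for $t>0$, we can fix $\kappa>0$ with
$$\int_0^1P\big(|\nabla F(X_t)-\nabla G(X_t)|<2\sqrt d\,\kappa\big)\,dt\le\frac{1-q}2.$$
For small $\varepsilon$, the set $\{|\Delta|\le\varepsilon,\ |b|\ge\sqrt d\,\kappa\}$ then has $dt\otimes P$-measure at least $(1-q)/2$. Hence some coordinate satisfies the hypothesis of Step 2 with $m=(1-q)/(2d)$. Now (3.4) and (3.5) prove (1).

**Step 4. Proof of (2).** Here $|b-\delta e_1|\le M|\Delta|$. For small $\varepsilon$, Step 2 applies with $i=1$, $\kappa=\delta/2$ and $m=1/2$.

Moreover, $\Lambda\le2(1+3M)\varepsilon$ on $\{|\Delta|\vee|\Delta'|\le\varepsilon\}$, and the complement of this set has measure at most $2q$. By (3.4), (3.5) and the Cauchy–Schwarz inequality,
$$\frac\delta{256}\le6(1+3M)\sqrt{\frac{2q\,\mathcal E}{\log(1/\varepsilon)}}+o(1).$$
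This proves (2). ∎

### 3.3. Proof of Theorem 2.2 (3)

We regard the drift as an inflow of mass. A hierarchy of fair lotteries turns frequent small amounts into rare large ones. Queues keep the volatility bounded while preserving Lipschitz dependence on the noise.

**Step 1. Parameters.** Put
$$K_j=\exp\big(\tfrac12(3/2)^{j-1}\big),\qquad S=8e\sum_{j\ge1}\frac{6^j}{K_j}<\infty,\qquad C_0=2e^4(1+2S).$$
Let $z=C_0\delta/q\le1$ and $z_j=z\exp(1-(3/2)^j)$. Then $z_0=z$ and $z_{j-1}=K_jz_j$.

For $\varepsilon<z$, let $N$ be the least integer with $z_N\le\varepsilon$. Then
$$(3/2)^N\le\tfrac32\log(e/\varepsilon).\tag{3.6}$$
For $1\le j\le N$, set
$$c_j=\tfrac12\max\{(3/4)^j,(3/4)^{N-j}\},\qquad\tau_j=8\cdot6^jz_{j-1}^2.$$
These satisfy
$$\sum_jc_j\le4,\qquad\sum_j\frac{\tau_j}{z_j}\le Sz,\qquad\log(2K_j)\le(3/2)^j.$$
Let $\phi_j$ be the function of Lemma A.2 for $(K_j,c_j)$. Take independent real Brownian motions $B^0,\dots,B^N$, and put
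$$w_{j,k}=\tau_j^{-1/2}\big(B^j_{(k+1)\tau_j}-B^j_{k\tau_j}\big).$$

**Step 2. Construction.** There are a buffer and queues at levels $0,\dots,N$, all initially empty.

- During $[0,1]$, mass enters the buffer at rate $\delta e^t$. Whenever its content reaches $z_N$, that amount moves to the queue at level $N$.
- At time $k\tau_j$, for $j\ge1$, let $Q$ be the content of the queue at level $j$, including arrivals at that instant. The stake $s_{j,k}=\min(Q,z_j)$ is withdrawn.
- During the slot $[k\tau_j,(k+1)\tau_j]$, this stake has value $s_{j,k}E[\phi_j(w_{j,k})\mid\mathcal F_t]$. At the end of the slot, the amount $s_{j,k}\phi_j(w_{j,k})\le z_{j-1}$ joins the queue at level $j-1$.
- Mass at level $0$ stays there.

The stakes at level $j$ depend only on the variables $w_{i,k}$ with $i>j$.

Let $\zeta_t\ge0$ be the total mass in the system. By the Clark–Ocone formula,
$$\zeta_t=\delta(e^{t\wedge1}-1)+\int_0^t\langle\theta_s,dB_s\rangle,$$
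where $\theta^0=0$ and, in slot $k$,
$$\theta^j_t=s_{j,k}\,\tau_j^{-1/2}E[\phi_j'(w_{j,k})\mid\mathcal F_t].$$
Lemma A.2 and $c_j^{-1}\le2(4/3)^j$ give $|\theta^j|^2\le8(8/3)^jz_{j-1}^2/\tau_j=(4/9)^j$. Hence $|\theta|\le1$.

Define the first coordinates of the two driving noises by
$$dW^1,\ d\tilde W^1=\pm\tfrac12e^{-t}\langle\theta_t,dB_t\rangle+\sqrt{1-\tfrac14e^{-2t}|\theta_t|^2}\;dB^0_t.$$
Both are Brownian motions by Lévy's characterization. Couple the other coordinates synchronously, using additional independent Brownian motions. This is a strong coupling, and
$$X_t-Y_t=e^{-t}\zeta_t\,e_1,\qquad0\le t\le1.$$

**Step 3. Evaluation of the time away from the diagonal.** Call a slot *busy* if its stake is positive. Let $n_j$ be the number of nonzero arrivals at level $j$.

Each such arrival raises $\lceil Q/z_j\rceil$ by at most one, and each busy slot lowers it by exactly one. So there are at most $n_j$ busy slots at level $j$. By independence,
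$$En_{j-1}\le\frac{1+c_j}{K_j}En_j.$$
Since $n_N\le2\delta/z_N$, we obtain $En_j\le2e^4\delta/z_j$ for all $j$.

Level $j\ge1$ holds mass only during a busy slot or during the slot just before one. If all levels are empty, then $\zeta_t\le z_N\le\varepsilon$. Therefore
$$\int_0^1P(|X_t-Y_t|>\varepsilon)\,dt\le En_0+\sum_{j=1}^N2\tau_jEn_j\le2e^4\delta\Big(\frac1z+2Sz\Big)\le\frac{C_0\delta}z=q.$$

**Step 4. Evaluation of the energy of $\zeta$.** Since $n_j\le n_N$ for every $j$, all levels $j\ge1$ are empty after a deterministic time. The final mass $\zeta_\infty$ is thus a Lipschitz function of finitely many $w_{j,k}$, and
$$\mathcal E(\zeta_\infty)=\sum_{j,k}E\Big(\frac{\partial\zeta_\infty}{\partial w_{j,k}}\Big)^2.$$

Fix the arrivals at level $i$, and add $h\ge0$ to one of them. The map from arrivals to stakes is built from the nondecreasing functions $\min(Q,z_i)$ and $(Q-z_i)^+$, and it conserves mass. So, for $i\geq1$, the stakes increase by nonnegative amounts with total $h$.

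The arrivals at level $i-1$ then increase by nonnegative amounts, whose total is at most $K_ih$ and has mean $h$. By induction, the increase of $\zeta_\infty$ lies in $[0,hz/z_i]$ and has mean $h$. Its second moment is therefore at most $h^2z/z_i$. This also holds trivially for $i=0$.

Changing $w_{j,k}$ alters only the arrival $s_{j,k}\phi_j(w_{j,k})$ at level $j-1$. All arrivals at that level are independent of the variables $w_{i,l}$ with $i<j$. Difference quotients and Fatou's lemma give
$$E\Big(\frac{\partial\zeta_\infty}{\partial w_{j,k}}\Big)^2\le\frac z{z_{j-1}}\,E[s_{j,k}^2]\;E[\phi_j'(w_{j,k})^2].$$
The lotteries are fair, so $\sum_kE[s_{j,k}^2]\le z_j\sum_kE[s_{j,k}]\le2\delta z_j$. Lemma A.2 and (3.6) now yield
$$\mathcal E(\zeta_\infty)\le8\delta z\sum_{j=1}^N\frac{\log(2K_j)}{c_j}\le16\delta z\sum_{j=1}^N\Big(\frac32\Big)^j\Big(\frac43\Big)^{N-j}\le216\,\delta z\log\frac e\varepsilon.\tag{3.7}$$

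**Step 5. Evaluation of the energy of the coupling.** By Lemma A.1(c), both $\mathcal E(\zeta_t)$ and $\int_0^t\mathcal E(\theta_s)\,ds$ are at most $\mathcal E(\zeta_\infty)$. Up to a deterministic term,
$$e^t(X^1_t+Y^1_t)=\int_0^t\sqrt{4e^{2s}-|\theta_s|^2}\;dB^0_s.$$
The integrand is a $1$-Lipschitz function of $\theta_s$ on the unit ball. Hence $\mathcal E(X_t^1+Y_t^1)\le2e^2+\mathcal E(\zeta_\infty)$ for $t\le1$.

Each remaining coordinate contributes at most $1$ to $\mathcal E(X_t)+\mathcal E(Y_t)$. The parallelogram identity and (3.7) give
$$\mathcal E^*(\varepsilon,q)\le d+e^2+216\,C_0\,\frac{\delta^2}q\log\frac e\varepsilon.$$
This proves (3). ∎

## 4. Bounds on the Meeting Probability of Strong Couplings

### 4.1. Proof of Theorem 2.3 (1) and (2)

Multiply $Z$ by $\mathbf 1_{\{|Z_0|\le l\}}$, and stop it when $\int_0^t(|b|+|\theta|^2)\,ds$ reaches $l$. By this localization we may assume the integrability required in Proposition 3.2.

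In (3.2), first let $r\to0$ with $\gamma$ and $\hat b$ fixed, so that $R\to0$. Then let $\hat b\to b$ in $L^1(dt\otimes P)$. This gives
$$\frac12E\int_0^T\mathbf 1_{\{Z_t=Z'_t=0\}}|b_t|\,dt\le E|Z_T-Z'_T|+E\int_0^T\big(3|b-b'|+\gamma|b|\big)dt.$$
Now let $\gamma\to0$, so that $\rho\to1$. The right side tends to zero by Lemma A.1(a) and dominated convergence.

The same lemma, applied to the random variable $\mathbf 1_{\{Z_t=0\}}$, shows that $\mathbf 1_{\{Z'_t=0\}}\to\mathbf 1_{\{Z_t=0\}}$ in probability for each $t$. Hence $E\int_0^T\mathbf 1_{\{Z_t=0\}}|b_t|\,dt=0$, which proves (1).

Apply (1) to the coordinates of $X-Y$. We get $\nabla F(X_t)=\nabla G(X_t)$ almost everywhere on $\{X=Y\}$. Since $X_t$ has a density, Assumption 2.1 gives $P(X_t=Y_t)=0$ for almost every $t$.

By path continuity and Fatou's lemma, $t\mapsto P(X_t=Y_t)$ is upper semicontinuous. A positive lower bound on $\mathcal T$ would extend to its closure, which must then be null. This proves (2). ∎

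Part (1) also has a consequence for local times.

**Corollary 4.1.** *The local times of a real Itô process on a Brownian basis have a version that is jointly continuous in time and level.*

*Proof.* By [11, Theorem VI.1.7], there is a version continuous in $t$ and càdlàg in $x$, with jumps $L^x_t-L^{x-}_t=2\int_0^t\mathbf 1_{\{Z_s=x\}}b_s\,ds$.

For each $s$, apply Theorem 2.3 (1) to $t\mapsto Z_{t\vee s}-Z_s$. Fubini's theorem then gives, almost surely,
$$\iint_{s<t}\mathbf 1_{\{Z_s=Z_t\}}|b_s||b_t|\,ds\,dt=0.$$
So the image of $|b_s|\,ds$ under $Z$ has no atoms, and all the jumps vanish. ∎

### 4.2. Proof of Theorem 2.3 (3)

Enlarging $\mathcal T$, we may assume that it is closed, null, and contains the nonnegative integers. Enumerate its complementary intervals as $(l_k,r_k)$, and put
$$m_k=\delta(e^{r_k}-e^{l_k}),\qquad V_t=2\int_0^te^s\,dW^1_s.$$
Because $\mathcal T$ is null,
$$\sum_{l_k<t}m_k=\delta(e^t-1),\qquad t\in\mathcal T.\tag{4.1}$$

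**Step 1. Construction.** Let $U^n\ge0$ be the left-continuous process starting at zero that jumps by $m_k$ just after time $l_k$, for $k\le n$. Between jumps it follows the increments of $V$ until it hits zero, and then stays at zero. Thus
$$U^n_t=\sum_{k\le n,\ l_k<t}m_k+\int_0^t\mathbf 1_{\{U^n_s>0\}}\,dV_s.$$
Comparison between consecutive jump times shows that $U^n\le U^{n+1}$. Hence the predictable sets $\{U^n>0\}$ increase to a predictable set $A$.

Put $d\tilde W^1=(1-2\cdot\mathbf 1_A)\,dW^1$, and couple the other coordinates synchronously. This is a strong coupling driven by $W$. By (4.1) and the Itô isometry, for each $t\in\mathcal T$,
$$e^t(X^1_t-Y^1_t)=\delta(e^t-1)+\int_0^t\mathbf 1_A\,dV=\lim_nU^n_t\quad\text{a.s.}$$
By monotonicity, $P(X_t\ne Y_t)=\lim_nP(U^n_t>0)$.

**Step 2. Evaluation of $P(U^n_t>0)$.** Fix $t\in\mathcal T$. Let $f(s,x)$ be the probability that $x+V_u-V_s>0$ for all $u\in[s,t]$. By the reflection principle, $f(s,\cdot)$ is Lipschitz on $[0,\infty)$ with constant $\{\pi(e^{2t}-e^{2s})\}^{-1/2}$.

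Between jumps, $f(s,U^n_s)$ is a martingale. It starts at $0$ and ends at $\mathbf 1_{\{U^n_t>0\}}$. Also, $l_k<t$ implies $r_k\le t$. Summing the contributions of the jumps gives
$$P(U^n_t>0)\le\sum_{l_k<t}\frac{m_k}{\sqrt{\pi(e^{2t}-e^{2l_k})}}\le\frac\delta{\sqrt\pi}\int_0^t\frac{e^s\,ds}{\sqrt{e^{2t}-e^{2s}}}\le\frac{\sqrt\pi}2\,\delta.$$
This proves (3). ∎

## 5. Limits in Probability of the Approximate Reflection Coupling

We prove Theorem 2.5. Passing to a subsequence, we may assume that the convergence holds almost surely. Put
$$Z^k=X-Y^{\varepsilon_k},\qquad Z=X-Y,\qquad b^k=v-g(\cdot,Y^{\varepsilon_k}),\qquad b=v-g(\cdot,Y).$$
Then $b^k-b\to0$ locally uniformly. Let $e^k$ and $e$ be the directions of $Z^k$ and $Z$, with value zero at the origin. Write $h^k=h_{\varepsilon_k}(|Z^k|)$.

We use the following fact twice. Stochastic integrals against $W$ with uniformly bounded integrands are bounded in $L^4$ at each time. If they converge in probability, they therefore converge in $L^2$, and their integrands converge locally in $L^2(dt\otimes P)$.

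**Step 1. Evaluation of the drift on the diagonal.** We have
$$Z^k_t=Z_0+\int_0^tb^k\,ds+2\sigma\int_0^th^ke^k\langle e^k,dW\rangle.$$
By the preceding fact, the coordinates of $Z$ are Itô processes with drift $b$. Theorem 2.3 (1) gives
$$b=0\quad\text{almost everywhere on }\{Z=0\}.\tag{5.1}$$

**Step 2. Evaluation of $|Z|$.** As in the proof of [12, Lemma 3.3], apply Itô's formula to $(|Z^k|^2+\eta)^{1/2}$. The second-order term is at most $2\sigma^2\eta\,\varepsilon_k^{-3}\,dt$. Letting $\eta\to0$ gives
$$|Z^k_t|=|Z_0|+\int_0^t\langle e^k,b^k\rangle\,ds+2\sigma\int_0^th^k\langle e^k,dW\rangle.$$
On $\{Z\ne0\}$, we have $\langle e^k,b^k\rangle\to\langle e,b\rangle$. On $\{Z=0\}$, (5.1) gives $|\langle e^k,b^k\rangle|\le|b^k|\to0$ almost everywhere. The drift integrals thus converge by dominated convergence, and so the stochastic integrals converge as well.

It follows that $h^ke^k$ converges locally in $L^2$ to a process $u$, which equals $e$ on $\{Z\neq0\}$. Using (5.1) again, we obtain
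$$|Z_t|=|Z_0|+\int_0^t\langle u_s,\ 2\sigma\,dW_s+b_s\,ds\rangle.$$

**Step 3. Absorption.** Stop at the minimum of $l$ and the first time that $\int_0^t|b|^2ds$ reaches $l$. By Girsanov's theorem, the stopped process $|Z|$ is a nonnegative local martingale under an equivalent probability measure. It therefore stays at zero once it hits zero.

Letting $l\to\infty$ shows that $Z_t=0$ for all $t\ge T$. Then (5.1) gives $v_t=g(t,Y)$ for almost all $t\ge T$.

If $X_0=Y_0$, then $T=0$, so $Y=X$ and $v=g(\cdot,X)$. Conversely, if $X_0=Y_0$ and $v=g(\cdot,X)$, then $X$ solves the equation of $Y^\varepsilon$. Pathwise uniqueness gives $Y^\varepsilon=X$. ∎

## A. Appendix

### A.1. A lemma on Wiener functionals

**Lemma A.1.** *Let $U$ be a functional of $(\xi,B)$, and let $0<\rho<1$.*

*(a) If $U\in L^1$, then $U'\to U$ in $L^1$ as $\rho\to1$.*

*(b) If $U\in L^2$, then $E\langle U,U'\rangle\ge|EU|^2$ and $E|U-U'|^2\le2(1-\rho)\,\mathcal E(U)$. If $f$ is $1$-Lipschitz, then $\mathcal E(f(U))\le\mathcal E(U)$.*

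*(c) For square integrable progressive $\theta$,*
$$\mathcal E\Big(\int_0^t\langle\theta_s,dB_s\rangle\Big)=\int_0^t\big\{E|\theta_s|^2+\mathcal E(\theta_s)\big\}\,ds.$$

*Proof.* Mehler's formula [10, Section 1.4] states that $E[U'\mid\xi,B]=\sum_k\rho^kU_k$. Hence
$$E\langle U,U'\rangle=\sum_k\rho^kE|U_k|^2,\qquad E|U-U'|^2=2\sum_k(1-\rho^k)E|U_k|^2.$$
These identities give the first two claims of (b), and (a) follows by truncation. They also show that
$$\mathcal E(U)=\lim_{\rho\to1}\frac{E|U-U'|^2}{2(1-\rho)},$$
which gives the last claim of (b).

Finally, stochastic integration maps the $k$-th chaos component of $\theta$ isometrically into the $(k+1)$-th chaos. This proves (c). ∎

### A.2. A lemma on Gaussian lotteries

**Lemma A.2.** *Let $K\ge3/2$ and $0<c\le1/2$, and let $w$ be standard normal. There is a Lipschitz function $\phi:\mathbb R\to[0,K]$ such that*
$$E\phi(w)=1,\qquad P(\phi(w)>0)=\frac{1+c}K,$$
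$$\|\phi'\|_\infty^2\le\frac{2K^2\log(2K)}{c^2},\qquad E[\phi'(w)^2]\le\frac{4K\log(2K)}c.$$

*Proof.* Let $\Psi(x)=P(w>x)$. Let $\chi$ equal $1$ on $[0,1-c]$, equal $0$ on $[1+c,\infty)$, and be linear in between. Set $\phi(x)=K\chi(K\Psi(x))$. Since $\Psi(w)$ is uniform on $[0,1]$, the first two claims follow.

Write $u=\Psi(x)$. We have $|\Psi'(x)|=u\,E[w\mid w>x]$. Jensen's inequality gives $\exp(tE[w\mid w>x])\le e^{t^2/2}/u$ for all $t>0$. Optimizing in $t$ yields
$$|\Psi'(x)|\le u\sqrt{2\log(1/u)}.$$
The derivative $\phi'$ vanishes unless $Ku\in[1-c,1+c]$, which for $x=w$ has probability $2c/K$. On that set,
$$|\phi'|=\frac{K^2|\Psi'|}{2c}\le\frac Kc\sqrt{2\log(2K)}.$$
This proves the remaining claims. ∎
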